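# Matrix Completion with Arbitrary Side Information: Exact Recovery without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of an $n\times m$ matrix of rank $k$ whose rows and columns are described by $p_1$ and $p_2$ known features. We design filterImpute, a polynomial-time algorithm that recovers 99% of the rows and columns to error $\epsilon$ from $(p_1+p_2)k^2\,\mathrm{polylog}(nm/\epsilon)$ uniformly random entries. The guarantee holds for all features and all matrices, with no assumption on incoherence or conditioning, even when most rows and columns contain no observation. If the matrix is only $\epsilon$-close to the model, the error is $O(\epsilon)$. For integer matrices we go on to recover every entry exactly. Under a submatrix full rank condition, the sample size is within a factor of $k^2$, times a polynomial in $\log(nm)$ and the bit length, of what is needed to determine that same matrix.

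## 1. Introduction

Side information promises that the cost of matrix completion should depend on the number of features and not on the size of the matrix. With $p_1$ row features and $p_2$ column features, a model of rank $k$ has about $(p_1+p_2)k$ parameters. Linear regression ignores the rank and needs $p_1p_2$ entries.

To our knowledge, every efficient method that reaches high accuracy with a sample size nearly linear in $p_1+p_2$ assumes that the unknown matrix is incoherent, or that the features are drawn from a well-behaved distribution. In this paper we remove these assumptions. We first review the two relevant lines of work.

### Literature

#### General Matrix Completion

Candès and Recht (2009) proved that nuclear norm minimization recovers incoherent matrices. Its optimal sample complexity was established recently (Hariri, 2026; Yan et al., 2026). The method fails without incoherence, as we recall in Section 5.

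The closest earlier work is Kelner et al. (2023). They complete 99% of the rows and columns of any $n\times n$ matrix of rank $k$ from $\tilde O(n^{1+o(1)}k)$ entries. We borrow their ideas of discarding some rows and columns, and of measuring the error outside a small unknown set. Their dependence on $k$ is better than ours. However, they decide whether to discard a row by looking at the entries observed in that row. With side information, a typical row may have none.

#### Inductive Matrix Completion

Recovery from a number of entries nearly linear in the feature dimension has been proved under incoherence assumptions (Xu et al., 2013; Zhang et al., 2018; Yang and Ma, 2026). Zilber and Nadler (2022) require only incoherent features, but use on the order of $p_1p_2$ entries. Generalization bounds such as those of Chiang et al. (2015) and Ledent et al. (2021) avoid incoherence, at the price of a sample size polynomial in $1/\epsilon$.

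Bertsimas and Li (2020) treat completion with and without side information as one problem. They propose that a *submatrix full rank* condition can replace incoherence. Their guarantee is stated for identity features and also restricts the iterates, and the extension to general features is only indicated. We take up the question their framework raises, using a different algorithm and none of their analysis.

Our work differs from the above in making no assumption on either the features or the matrix, while keeping the sample size nearly linear in $p_1+p_2$ and polylogarithmic in $1/\epsilon$.

Several tools come from elsewhere:

- The basic iteration is singular value projection (Jain et al., 2010).
- Spectral filtering is due to Diakonikolas et al. (2016), and recursion on a subspace of half the dimension to Lai et al. (2016).
- Our control of leverage scores follows Dunagan and Vempala (2004) and Cohen et al. (2015).

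### Contributions and Structure

Our contributions are the following:

1. We show that the rows on which the error concentrates can be suppressed without being observed, by filtering their features against the clipped residual (Lemma 1).
2. We prove a completion guarantee for arbitrary features and arbitrary approximately low-rank matrices (Theorem 1).
3. We recover all entries exactly (Theorem 2), and compare the sample size with a lower bound that holds for each individual matrix (Proposition 2).

Section 2 sets up the problem, and Section 3 presents the filter. Section 4 introduces filterImpute and its guarantee. Section 5 treats exact recovery, and Section 6 concludes.

## 2. Reformulation of Matrix Completion

Let $F\in\mathbb R^{n\times p_1}$ and $B\in\mathbb R^{m\times p_2}$ be known feature matrices of full column rank, with column spaces $\mathcal F_1$ and $\mathcal F_2$. For $1\le k\le\min(p_1,p_2)$, the model is

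$$\mathcal H=\{FMB^T:\operatorname{rank}(M)\le k\}.$$

The formulation of Bertsimas and Li (2020) is the case $F=I_n$. General matrix completion also has $B=I_m$.

We observe entries of $A\in\mathbb R^{n\times m}$ at independent, uniformly random positions, and split them into disjoint batches. We write $\|A\|^2=\frac1{nm}\sum_{i,j}A_{ij}^2$. The matrix $A|_Q$ equals $A$ on the index set $Q$ and zero elsewhere. Subscript 1 refers to rows, subscript 2 to columns, and $C$ denotes absolute constants.

We replace the fixed least squares geometry by one that changes during the algorithm. Given weights $w\in(0,1]^n$ and $w'\in(0,1]^m$, define for a matrix $Y$ and a vector $f\in\mathbb R^n$

$$\tilde Y_{ij}=\sqrt{\frac{w_iw'_j}{nm}}\,Y_{ij},\qquad \|Y\|_w=\|\tilde Y\|_F,\qquad \|f\|_w^2=\frac1n\sum_iw_if_i^2 .$$

With $F_i$ the $i$th row of $F$, the *whitened row features* are

$$x_i=G^{-1/2}F_i^T,\qquad G=\frac1n\sum_iw_iF_i^TF_i .$$

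The whitened column features $z_j$ are defined in the same way from $B$ and $w'$. If $Y_{ij}=x_i^TMz_j$, then $\tilde Y$ and $M$ have the same nonzero singular values.

A best rank-$r$ approximation of $Y$ in $\|\cdot\|_w$ is obtained by truncating the SVD of $\tilde Y$. We denote it by $[Y]_r$. Its row and column spaces lie in those of $Y$.

## 3. A Filtering Algorithm

To see the difficulty, suppose the error is $fg^T$, where $f\in\mathcal F_1$ and $g\in\mathcal F_2$ are each huge on a few coordinates and moderate elsewhere. The largest entries then occupy a tiny corner that the sample may miss. The moderate part is visible, but the features may be unable to represent it without the corner. We must therefore reduce the weight of the rows where $f$ is huge, including those we never observe.

Algorithm 1 finds such rows from their features. Its input includes a function $\phi_{ij}\in[0,1]$ that can be evaluated at observed positions. Later, $\phi$ will measure the size of the residual.

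> **Algorithm 1: Filter$(S,T,\phi,\nu,\beta,L)$.**
>
> Set $t=12\nu/\beta$ and $\mathcal W_0=\mathbb R^{p_1}$. For $s=1,\dots,L$:
>
> 1. Let $\hat K_s$ be the average of $\phi_{ij}\mathbf 1_{S\times T}(i,j)\,x_ix_i^T$ over a new batch.
> 2. Compress $\hat K_s$ to $\mathcal W_{s-1}$. Let $\mathcal W_s$ be the span of the eigenvectors with eigenvalue above $t$, and let $P_s$ be the projection onto it.
> 3. Remove from $S$ every row with $\|P_sx_i\|_2^2>\dim(\mathcal W_s)/\beta$.

**Proposition 1.** *Suppose that every row in $S$ has $w_i=1$ and $\|x_i\|_2^2\le\Lambda$, and that $\frac1{nm}\sum_{S\times T}\phi_{ij}\le2\nu$. Let $L\ge\log_2(4nm)$, and let each batch have at least $C\Lambda L\beta/\nu$ entries. Then Algorithm 1 removes at most $L\beta n$ rows. With probability at least $1-L2^{-8L}$, the remaining set $S$ satisfies*

$$\frac1{nm}\sum_{S\times T}\phi_{ij}f_i^2\le\frac{36L\nu}{\beta}\,\|f\|_w^2\qquad\text{for all }f\in\mathcal F_1. \tag{1}$$

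**Proof.** We have $\frac1n\sum_{i\in S}\|P_sx_i\|_2^2\le\dim\mathcal W_s$, so each step removes at most $\beta n$ rows.

Let $K_s$ be the expectation of $\hat K_s$ given the earlier batches. Multiply each summand of $\hat K_s$ on both sides by $(K_s+\frac t2I)^{-1/2}$. The result is positive semidefinite, has norm at most $2\Lambda/t$, and has mean at most $I$. Lemma 5 in Appendix B, with $R=v=2\Lambda/t$ and $u=1/2$, shows that with probability at least $1-2^{-8L}$,

$$\tfrac12K_s-\tfrac t4I\preceq\hat K_s\preceq\tfrac32K_s+\tfrac t4I .$$

Assume this holds for all $s$. Step 3 ensures that $\operatorname{tr}(P_sK_{s+1})\le2\nu\dim(\mathcal W_s)/\beta$. Therefore

$$\operatorname{tr}(P_s\hat K_{s+1})\le\left(\frac{3\nu}\beta+\frac t4\right)\dim\mathcal W_s=\frac t2\dim\mathcal W_s .$$

It follows that $\dim\mathcal W_{s+1}\le\frac12\dim\mathcal W_s$, and so $\mathcal W_L=\{0\}$.

Let $K=\frac1{nm}\sum_{S\times T}\phi_{ij}x_ix_i^T$ for the final $S$, so that $K\preceq K_s$ for all $s$. Any $y\in\mathbb R^{p_1}$ is an orthogonal sum of $L$ vectors $y_s\in\mathcal W_{s-1}\cap\mathcal W_s^\perp$. Each satisfies

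$$y_s^TKy_s\le y_s^T\left(2\hat K_s+\tfrac t2I\right)y_s\le3t\|y_s\|_2^2 .$$

By Cauchy–Schwarz, $y^TKy\le3Lt\|y\|_2^2$. Writing $f_i=x_i^Ty$ gives (1). ∎

## 4. filterImpute: A Reweighted Projection Algorithm for Matrix Completion

The algorithm takes a target error $\epsilon\in(0,1]$ and the fractions $\delta_1,\delta_2\in(0,1]$ of rows and columns that it may give up. Let

$$\mu_1=\frac n{p_1}\max_iF_i(F^TF)^{-1}F_i^T$$

be the coherence of the row features, and define $\mu_2$ likewise. For $a=1,2$, put

$$d_a=p_a\min(\mu_a,1/\delta_a).$$

Thus $d_a\le p_a/\delta_a$ whatever the features are. We use the parameters

$$\eta=\frac1{200},\qquad L=\left\lceil\log_2\frac{4nm}\epsilon\right\rceil,\qquad \nu=\frac{c_0\delta_1\delta_2}{k^2L^8},\qquad \beta_a=\frac{\delta_a}{8L^2},\qquad \Lambda_a=64d_aL^2,$$

$$\gamma_a=\frac{36L\nu}{\beta_a},\qquad h_1=\frac{2kL\gamma_2}{\eta^2},\qquad h_2=\frac{2kL\gamma_1}{\eta^2}.$$

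Substitution gives $h_a=576c_0\delta_a/(\eta^2kL^4)$. We fix the absolute constant $c_0>0$ small enough that

$$h_1h_2\le\eta^2\nu,\qquad h_a\le\frac{\delta_a}{200kL}. \tag{2}$$

Every batch has $N_0=\lceil C_0k^2L^9D\rceil$ entries, where $D=d_1/\delta_2+d_2/\delta_1$ and $C_0$ is a large absolute constant.

We need one more definition. For $\tau>0$, the *score* of row $i$ of a matrix $M$ is its ridge leverage $M_i(M^TM+\tau^2I)^{-1}M_i^T$. Column scores are the row scores of $M^T$.

> **Algorithm 2: filterImpute.**
>
> Set $X=0$, $\sigma=2$, and all weights to 1. While $\eta\sigma\ge\epsilon$, perform the following round.
>
> 1. *Screen.* Let $S=\{i:w_i=1,\ \|x_i\|_2^2\le\Lambda_1\}$ and $T=\{j:w'_j=1,\ \|z_j\|_2^2\le\Lambda_2\}$.
> 2. *Filter.* Set $\theta=\sigma/\sqrt\nu$. Let $Z_{ij}$ be $A_{ij}-X_{ij}$ clipped to $[-\theta,\theta]$, and let $\phi_{ij}=Z_{ij}^2/\theta^2$. Shrink $S$ by Algorithm 1 with $\beta_1$. Then shrink $T$ by its transposed version with $\beta_2$.
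> 3. *Reweight.* Multiply the weight of each row outside $S$ and each column outside $T$ by $\eta^2$. Recompute $x_i$ and $z_j$.
> 4. *Update.* Let $\hat M$ be the average of $Z_{ij}\mathbf 1_{S\times T}(i,j)\,x_iz_j^T$ over a new batch. Set $\hat W_{ij}=x_i^T\hat Mz_j$ and $Y=X+[\hat W]_{2k}$.
> 5. *Balance.* Set $\tau=\eta\sigma/\sqrt k$. While some row of $\tilde Y$ has score above $1/(2h_1n)$, halve its weight and update $\tilde Y$. Then do the same for columns, with threshold $1/(2h_2m)$.
> 6. *Project.* Set $X=[Y]_k$ and halve $\sigma$.
>
> Return $X$ and the sets $S^*,T^*$ of rows and columns whose weight is still 1.

Steps 1–3 make the clipped residual close to a low-rank matrix that the features can represent. Step 4 estimates that matrix. Step 5 prevents the projection from spending part of its rank on an unobserved corner.

### 4.1 Convergence Rates and Guarantees

The error halves in every round, outside a corner that the algorithm never needs to identify. This gives our main result.

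**Theorem 1.** *Let $F$ and $B$ be arbitrary. Let $A$ be any matrix with $\|A\|\le1$ such that $\|A-A^*\|\le\epsilon$ for some $A^*\in\mathcal H$. Algorithm 2 uses at most*

$$Ck^2L^{11}\left(\frac{d_1}{\delta_2}+\frac{d_2}{\delta_1}\right)\le Ck^2L^{11}\,\frac{p_1+p_2}{\delta_1\delta_2}$$

*entries and returns $X\in\mathcal H$. With probability at least $1-1/(4nm)$, both of the following hold.*

1. *$|S^*|\ge(1-\delta_1/2)n$ and $|T^*|\ge(1-\delta_2/2)m$.*
2. *There are sets $H_1,H_2$ with $|H_1|\le\delta_1n/(200k)$ and $|H_2|\le\delta_2m/(200k)$ such that*

$$\big\|(A-X)|_{(S^*\times T^*)\setminus(H_1\times H_2)}\big\|\le201\,\epsilon .$$

*In particular, the error is at most $201\epsilon$ on a submatrix with at least $(1-\delta_1)n$ rows and $(1-\delta_2)m$ columns.*

We give the proof in Appendix A. The difference $A-A^*$ is arbitrary and need not be random. Also, no lower bound on the singular values of $A^*$ is required.

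#### 4.1.1 Necessity of Exceptional Rows and Columns

At this level of generality, some rows and columns must be given up. With identity features, a matrix with one nonzero entry cannot be distinguished from zero by $o(nm)$ observations. Section 5 identifies when all entries can be recovered.

### 4.2 Computational Complexity of filterImpute

We count operations in exact real arithmetic, with the SVD as a primitive. There are at most $L$ rounds, each using $2L+1$ batches. On the event of Theorem 1, Step 5 halves each weight $O(L)$ times per round (see the proof of Lemma 4). Hence the number of operations is polynomial in $n$, $m$ and the sample size.

## 5. Exact Completion with and without Side Information

The cost of exact recovery depends on the supports of certain vectors.

**Definition 1.** *A nonzero matrix $A$ has* distances at least $(\delta_1,\delta_2)$ *if every nonzero vector in its column space has at least $\delta_1n$ nonzero coordinates, and every nonzero vector in its row space has at least $\delta_2m$. The* effective dimensions *of the features are*

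$$s_1=\max_{0\ne\mathcal W\subseteq\mathcal F_1}\frac{n\dim\mathcal W}{|\operatorname{supp}\mathcal W|},\qquad s_2=\max_{0\ne\mathcal W\subseteq\mathcal F_2}\frac{m\dim\mathcal W}{|\operatorname{supp}\mathcal W|}.$$

*Here $\mathcal W$ ranges over subspaces, and $\operatorname{supp}\mathcal W$ is the union of the supports of its vectors.*

We have $p_a\le s_a\le\mu_ap_a$. For the first inequality, take $\mathcal W=\mathcal F_a$. For the second, the projection onto $\mathcal W\subseteq\mathcal F_1$ has trace $\dim\mathcal W$ and diagonal entries at most $\mu_1p_1/n$, and the same argument applies to $\mathcal F_2$.

**Theorem 2.** *Let $A\in\mathcal H$ have integer entries of magnitude at most $2^b$, and distances at least $(\delta_1,\delta_2)$. Put $L_b=b+\log_2(4nm)$. Given $F,B,k,b,\delta_1,\delta_2$, a polynomial-time algorithm recovers every entry of $A$, with probability at least $1-1/(nm)$, from*

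$$Ck^2L_b^{11}\left(\frac{d_1}{\delta_2}+\frac{d_2}{\delta_1}\right)+CkL_b\left(\frac{s_1}{\delta_2}+\frac{s_2}{\delta_1}\right)$$

*uniformly random entries.*

**Proof.** Apply Theorem 1 to $2^{-b}A$ with $\epsilon=2^{-b}/(1000\sqrt{nm})$. On $(S^*\times T^*)\setminus(H_1\times H_2)$, every entry of $2^bX$ is within $0.201$ of the corresponding entry of $A$. After rounding, each row in $S^*\setminus H_1$ is therefore exactly correct on all of $T^*$.

Let $\mathcal V$ be the row space of $A$, restricted to the coordinates $T^*$. Since $|T^*|\ge(1-\delta_2/2)m$, this restriction is injective. Moreover, each nonzero vector of $\mathcal V$ has at least $\delta_2m/2$ nonzero coordinates.

To find $\mathcal V$, draw $\lceil16k/\delta_1\rceil$ uniform row indices and keep those in $S^*$. Suppose the rows of $A$ kept so far do not span its row space. Then they are all orthogonal to some $y$ with $Ay\ne0$. At least $\delta_1n/2$ rows in $S^*$ have $(Ay)_i\neq0$, so the next draw enlarges the span with probability at least $\delta_1/2$. By Markov's inequality, the kept rows span the row space with probability at least $7/8$.

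The draws also avoid $H_1$ with probability at least $7/8$. Hence the corresponding rounded rows span exactly $\mathcal V$ with probability at least $3/4$. We repeat this $CL_b$ times and take the most frequent span, which equals $\mathcal V$ with probability at least $1-1/(4nm)$. No new entries are needed for this step.

The submatrix $A_{[n],T^*}$ has its columns in $\mathcal F_1$ and its rows in $\mathcal V$. By Lemma 7, a further $CkL_bs_1/\delta_2$ entries determine it through a linear system. This reveals the column space of $A$. The transposed version of Lemma 7 then determines $A$ from $CkL_bs_2/\delta_1$ entries. Each of these two steps fails with probability at most $1/(4nm)$. ∎

The next result shows that the distances and effective dimensions are necessary for every individual matrix.

**Proposition 2.** *Let $A\in\mathcal H$ be nonzero, and let $\delta_1,\delta_2$ be the largest values allowed by Definition 1. Put $N^*(A)=s_1/\delta_2+s_2/\delta_1$. If at most $N^*(A)/8$ entries are observed, then with probability at least $3/4$, infinitely many matrices in $\mathcal H$ agree with them.*

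**Proof.** By symmetry, assume $s_1/\delta_2\ge N^*(A)/2$. Choose a subspace $\mathcal W$ attaining $s_1$, and a vector $g$ in the row space of $A$ with exactly $\delta_2m$ nonzero coordinates. The expected number of observations in $\operatorname{supp}\mathcal W\times\operatorname{supp}g$ is at most $\dim(\mathcal W)/4$.

With probability at least $3/4$, there are fewer than $\dim\mathcal W$ such observations. Some nonzero $f\in\mathcal W$ then vanishes on all their rows. For every real $c$, the matrix $A+cfg^T$ belongs to $\mathcal H$ and matches the observations. ∎

Proposition 2 concerns uniqueness within $\mathcal H$, and places no bound on the entries of the competing matrices. Since $p_a\le s_a$, the sample size in Theorem 2 is at most

$$C\chi k^2L_b^{11}N^*(A),\qquad \chi=\max_{a=1,2}\min(\mu_a,1/\delta_a).$$

The factor $\chi$ is bounded if, on each side, either the distance is constant or the features have bounded coherence. Neither case restricts the coherence of $A$. We now specialize to the setting of Bertsimas and Li (2020).

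**Corollary 1.** *Let $B\in\mathbb R^{m\times p}$, and let $A=UV^T$, where $U$ and $V$ have $k$ columns and those of $V$ lie in the column space of $B$. Suppose that $A$ has integer entries of magnitude at most $2^b$. Suppose also that any $\lceil n/2\rceil$ rows of $U$, and any $\lceil m/2\rceil$ rows of $V$, have rank $k$. Then $Ck^2L_b^{11}(n+s_2)$ random entries suffice to recover $A$ in polynomial time, with probability at least $1-1/(nm)$. Without side information, $s_2=m$. If any $\lceil m/2\rceil$ rows of $B$ have rank $p$, then $s_2\le2p$.*

**Proof.** The rank conditions give distances at least $(1/2,1/2)$. For $F=I_n$ we have $d_1=s_1=n$, and $d_2\le2p\le2s_2$. Now apply Theorem 2. Under the last condition, every nonzero vector in $\mathcal F_2$ has more than $m/2$ nonzero coordinates, which gives $s_2\le2p$. ∎

The singular values of these submatrices do not enter the bound.

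For comparison, take identity features and $A=uu^T$ with $u=(n,1,\dots,1)^T$ and $n\ge9$. Corollary 1 recovers $A$ from $n\,\mathrm{polylog}(n)$ entries. Replacing $A_{11}$ by zero lowers the nuclear norm from more than $n^2$ to at most $2n^{3/2}+n$. Nuclear norm minimization therefore fails unless that one entry is observed, which requires $\Omega(n^2)$ samples.

## 6. Conclusion

We have shown that the savings from side information are available without incoherence. For any features and any low-rank matrix, a sample nearly linear in the number of features gives high accuracy on almost all rows and columns. For integer matrices, a support condition then gives exact recovery.

The bounds are not optimal. They are quadratic in the rank, whereas the number of parameters is linear in it. They also carry a large power of the logarithm and, for exact recovery, of the bit length. We leave open whether an efficient algorithm can avoid these factors for arbitrary features.

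## Appendix A. Proof of Theorem 1

Write $A=A^*+\Xi$ and $E=A^*-X$. The matrix $E$ has rank at most $2k$, columns in $\mathcal F_1$, and rows in $\mathcal F_2$. We prove the following statement by induction on $r$.

> **Invariant.** After $r$ rounds, there are sets $H_1,H_2$ with $|H_1|\le rh_1n/L$ and $|H_2|\le rh_2m/L$ such that
> $$\big\|E|_{(H_1\times H_2)^c}\big\|_w\le\sigma. \tag{A1}$$

It holds initially with empty sets, because $\|A^*\|\le2$. Inequality (A1) is preserved when weights decrease or when $H_1$ and $H_2$ grow.

Lemmas 1–3 analyze one round, in which $\|\Xi\|\le\epsilon\le\eta\sigma$. Lemma 4 counts the discarded rows and columns.

Rows in $S$ and columns in $T$ have weight one. Hence (A1) and (2) give

$$\frac1{nm}\sum_{S\times T}\phi_{ij}\le\frac{(\sigma+\epsilon)^2}{\theta^2}+h_1h_2\le2\nu .$$

Also, $\Lambda_aL\beta_a/\nu=O(k^2L^9D)$, so the batches are large enough for Proposition 1. We assume both filters succeed, so that (1) holds with constant $\gamma_1$ for rows and $\gamma_2$ for columns. From now on, $S$ and $T$ denote the sets after Step 2, and $\bar Z=Z|_{S\times T}$.

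**Lemma 1.** *One can add at most $h_1n/L$ rows to $H_1$, and at most $h_2m/L$ columns to $H_2$, so that the following holds. Let $E_1$ be $E$ with the rows in $H_1$ set to zero, and let $E_2$ be $E$ with the columns in $H_2$ set to zero. Then, with the weights after Step 3,*

$$\|\bar Z-E_1\|_w\le4\eta\sigma,\qquad\|\bar Z-E_2\|_w\le4\eta\sigma .$$

**Proof.** We begin with the weights before Step 3. Take a basis $f^{(1)},f^{(2)},\dots$ of the column space of $E$ that is orthonormal for $\|\cdot\|_w$. Define

$$\ell_i=\sum_s\big(f^{(s)}_i\big)^2,\qquad e_j=\|E_{\cdot j}\|_w,\qquad g_j=\frac1n\sum_{i\in S}\phi_{ij}\ell_i .$$

By Cauchy–Schwarz, $E_{ij}^2\le\ell_ie_j^2$. Summing (1) over the basis gives

$$\frac1m\sum_{j\in T}g_j\le2k\gamma_1. \tag{A2}$$

Add to $H_2$ every $j\in T$ with $g_j>\eta^2$. There are at most $2k\gamma_1m/\eta^2=h_2m/L$ such columns. Enlarge $H_1$ symmetrically. A column outside $H_2$ does not meet the corner, so (A1) implies

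$$\frac1m\sum_{j\in T\setminus H_2}e_j^2\le\sigma^2. \tag{A3}$$

*Clipping loses little outside the corner.* If an entry is not clipped, then $Z_{ij}-E_{ij}=\Xi_{ij}$. If it is clipped, then $\phi_{ij}=1$. In both cases,

$$|Z_{ij}-E_{ij}|\le2|\Xi_{ij}|+\sqrt{\phi_{ij}}\,|E_{ij}| .$$

Using $E_{ij}^2\le\ell_ie_j^2$ and (A3), we obtain

$$\big\|(Z-E)|_{S\times(T\setminus H_2)}\big\|\le2\epsilon+\Big(\frac1m\sum_{j\in T\setminus H_2}g_je_j^2\Big)^{1/2}\le3\eta\sigma. \tag{A4}$$

*The exceptional rows carry little residual outside the corner.* Let $Q=(S\cap H_1)\times(T\setminus H_2)$. Since $|Z_{ij}|\le|E_{ij}|+|\Xi_{ij}|$, we have

$$|Z_{ij}|\le|\Xi_{ij}|+\min(|E_{ij}|,|Z_{ij}|)\le|\Xi_{ij}|+|E_{ij}Z_{ij}|^{1/2}.$$

Moreover, $|E_{ij}Z_{ij}|\le\theta\sqrt{\phi_{ij}\ell_i}\,e_j$. Cauchy–Schwarz, (A2) and (A3) give

$$\frac1{nm}\sum_Q|E_{ij}Z_{ij}|\le\theta\sqrt{2k\gamma_1}\sqrt{h_1}\,\sigma\le\eta^2\sigma^2,$$

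where we used $2k\gamma_1h_1\le\eta^2h_1h_2\le\eta^4\nu$. Thus $\|Z|_Q\|\le2\eta\sigma$. By symmetry,

$$\big\|Z|_{(S\setminus H_1)\times(T\cap H_2)}\big\|\le2\eta\sigma. \tag{A5}$$

*The clipped corner is small.* By (2),

$$\big\|Z|_{H_1\times H_2}\big\|\le\theta\sqrt{h_1h_2}\le\eta\sigma. \tag{A6}$$

Inequalities (A4)–(A6) bound $\bar Z-E_2$ on all of $S\times T$, where the weights remain one. Outside $S\times T$ we have $\bar Z=0$. There, Step 3 multiplies $w_iw'_j$ by at most $\eta^2$, so $E_2$ contributes at most $\eta\sigma$. Altogether,

$$\|\bar Z-E_2\|_w^2\le(9+4+1+1)\eta^2\sigma^2\le(4\eta\sigma)^2 .$$

The argument for $E_1$ is symmetric. ∎

The matrix $E_2$ has its columns in $\mathcal F_1$, and $E_1$ has its rows in $\mathcal F_2$. Neither need have both properties. Because $\bar Z$ is close to each of them, it has both properties approximately. This is what allows the update to extend to unobserved rows and columns.

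**Lemma 2.** *With probability at least $1-2^{-8L}$, the matrix $\hat E=[\hat W]_{2k}$ satisfies $\|\hat E-E_a\|_w\le28\eta\sigma$ for $a=1,2$.*

**Proof.** We use the weights after Step 3. Let $\Pi_1$ project each column of a matrix onto $\mathcal F_1$, and let $\Pi_2$ project each row onto $\mathcal F_2$. These are commuting orthogonal projections for $\|\cdot\|_w$. Since $\Pi_1E_2=E_2$ and $\Pi_2E_1=E_1$, Lemma 1 shows that each of them moves $\bar Z$ by at most $4\eta\sigma$. Therefore $W=\Pi_1\Pi_2\bar Z$ satisfies

$$\|W-\bar Z\|_w\le8\eta\sigma,\qquad\|W-E_a\|_w\le12\eta\sigma .$$

The weights equal one on $S\times T$, so

$$W_{ij}=x_i^TMz_j,\qquad M=\frac1{nm}\sum_{i,j}\bar Z_{ij}x_iz_j^T=\mathbb E\hat M .$$

Step 3 replaces $G$ by a matrix that is at least $\eta^2G$. Consequently, $\|x_i\|_2^2\le\Lambda_1/\eta^2$ on $S$, and (1) holds with constant $\gamma_1/\eta^2$. The corresponding bounds hold for columns. We may thus apply Lemma 5 with

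$$R=\frac{\theta\sqrt{\Lambda_1\Lambda_2}}{\eta^2},\qquad v=\frac{\theta^2(\Lambda_2\gamma_1+\Lambda_1\gamma_2)}{\eta^4},\qquad u=\frac{\eta\sigma}{\sqrt k}.$$

Here $v/u^2=O(kL^5D)$ and $R/u=O(k^{3/2}L^6D)$. Our batch size therefore gives $\|\hat M-M\|_{\rm op}\le u$ with the stated probability.

Since $E_a$ has rank at most $2k$, we have $\|\hat W-\hat E\|_w\le\|\hat W-E_a\|_w$. Expand this inequality, and use that $\hat E-E_a$ has rank at most $4k$:

$$\|\hat E-E_a\|_w^2\le2\langle\hat W-E_a,\hat E-E_a\rangle_w\le2\big(12\eta\sigma+2\sqrt k\,u\big)\|\hat E-E_a\|_w .$$

The claim follows. ∎

**Lemma 3.** *With the weights after Step 5, $\big\|(A^*-[Y]_k)|_{(H_1\times H_2)^c}\big\|_w\le\sigma/2$.*

**Proof.** We have $A^*-Y=E-\hat E$, and weights only decrease. By Lemma 2, the weighted norm of $A^*-Y$ is at most $28\eta\sigma$ on the rows outside $H_1$. The same bound holds on the columns outside $H_2$. The norm outside the corner is therefore at most $40\eta\sigma$.

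Let $Y'$ be $\tilde Y$ with the rows in $H_1$ set to zero, and let $Y''$ be $Y'$ with the columns in $H_2$ set to zero. By Step 5 and Lemma 6(b), the scores of the rows $H_1$ in $\tilde Y$ sum to at most $1/2$. So do the scores of the columns $H_2$ in $Y'$. Write $\varsigma_j$ for the $j$th largest singular value. Two applications of Lemma 6(d) give

$$\varsigma_j(\tilde Y)^2\le2\varsigma_j(Y')^2+\tau^2\le4\varsigma_j(Y'')^2+3\tau^2 .$$

The matrix $Y''$ is within Frobenius distance $28\eta\sigma$ of a matrix of rank at most $k$, and $Y$ has rank at most $3k$. Summing over $k<j\le3k$ yields

$$\|Y-[Y]_k\|_w^2\le4(28\eta\sigma)^2+6k\tau^2\le(57\eta\sigma)^2 .$$

The total error outside the corner is at most $97\eta\sigma\le\sigma/2$. ∎

This completes the induction. There are at most $3L^2$ batches, so all the events used above hold together with probability at least $1-3L^22^{-8L}\ge1-1/(4nm)$.

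**Lemma 4.** *On these events, at most $\delta_1n/2$ rows and $\delta_2m/2$ columns end with weight below one.*

**Proof.** We treat rows, and the argument for columns is the same. A row's weight first drops below one because of the filter, the balancing, or the screening.

The filter accounts for a fraction at most $L^2\beta_1=\delta_1/8$ of the rows.

By Lemma 6(c), each row halved in Step 5 has score above $1/(4h_1n)$ when the row loop ends. Scores sum to at most $3k$, so at most $12kh_1n$ rows are halved in a round. Over all rounds, the fraction is at most $12kh_1L\le\delta_1/8$.

For the screening, we first bound the weights from below. Lemma 2 gives $\|\hat E\|_w\le(1+28\eta)\sigma$. Truncation and reweighting do not increase norms, so summing over rounds shows that $\|Y\|_w\le5$ at all times.

Suppose Step 5 has so far multiplied a row's weight by $\kappa$. That row's score is then at most $25\kappa/\tau^2$, and it is halved again only if this exceeds $1/n$. Since $\tau^2\ge\epsilon^2/k$, one round multiplies any weight by at least

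$$\frac{\eta^2\epsilon^2}{50nk}\ge e^{-8L}.$$

All weights therefore stay at least $\xi=e^{-8L^2}$.

Change the basis of the features so that $G=I$ initially. Let $J$ be the final set of rows with weight below one. Put $\rho=|J|/n$ and $K=\frac1n\sum_{i\in J}F_i^TF_i$. Then $K\preceq I$, and

$$\operatorname{tr}K\le\min(p_1,\mu_1p_1\rho)\le d_1\max(\delta_1,\rho).$$

The final $G$ is at least $I-(1-\xi)K$. By convexity, $-\ln(1-(1-\xi)x)\le x\ln(1/\xi)$ on $[0,1]$. Hence the total decrease of $\ln\det G$ is at most $8L^2d_1\max(\delta_1,\rho)$.

On the other hand, suppose that a fraction $\rho'$ of the rows have weight one and fail the leverage test in Step 1. By concavity of $\ln\det$, Step 3 then decreases $\ln\det G$ by at least

$$(1-\eta^2)\Lambda_1\rho'\ge32d_1L^2\rho'.$$

No step increases $\ln\det G$. The screening therefore accounts for a fraction at most $\frac14\max(\delta_1,\rho)$ in total.

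Adding the three contributions gives $\rho\le\frac14\delta_1+\frac14\max(\delta_1,\rho)$, so $\rho\le\delta_1/2$. ∎

Lemma 4 is part 1 of Theorem 1. At termination $\sigma<200\epsilon$, and the weights on $S^*\times T^*$ equal one. Part 2 now follows from the invariant, (2), and $\|\Xi\|\le\epsilon$. ∎

## Appendix B. Proof of Technical Lemmas

**Lemma 5** (Tropp, 2015, Corollary 6.2.1). *Let $\Gamma$ be a random $a\times b$ matrix with $\|\Gamma\|_{\rm op}\le R$, $\|\mathbb E\Gamma\Gamma^T\|_{\rm op}\le v$ and $\|\mathbb E\Gamma^T\Gamma\|_{\rm op}\le v$. The average $\bar\Gamma$ of $N$ independent copies satisfies*

$$\mathbb P\big(\|\bar\Gamma-\mathbb E\Gamma\|_{\rm op}\ge u\big)\le(a+b)\exp\left(-\frac{Nu^2/2}{v+2Ru/3}\right).$$

**Lemma 6.** *The row scores of a matrix $M$ have the following properties. The transposed statements hold for column scores.*

- *(a) They sum to at most $\operatorname{rank}(M)$.*
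- *(b) Multiplying columns by numbers in $[0,1]$ does not increase any row score.*
- *(c) Dividing one row by $\sqrt2$ leaves its score at least half as large, and does not decrease any other row score.*
- *(d) If the scores of the rows in $H$ sum to at most $1/2$, and $M'$ is $M$ with these rows set to zero, then $M^TM\preceq2M'^TM'+\tau^2I$.*

**Proof.** The scores are the diagonal entries of

$$M(M^TM+\tau^2I)^{-1}M^T=I-\tau^2(MM^T+\tau^2I)^{-1}.$$

Taking the trace gives (a). Shrinking columns decreases $MM^T$, so the right-hand side gives (b). Shrinking a row decreases $M^TM$, so the left-hand side gives (c).

For (d), let $P=M^TM+\tau^2I$. The positive semidefinite matrix $P^{-1/2}(M^TM-M'^TM')P^{-1/2}$ has trace at most $1/2$. Hence $M^TM-M'^TM'\preceq P/2$, and rearranging proves the claim. ∎

The last lemma adapts a standard matroid sampling argument (see Karger, 1998).

**Lemma 7.** *Let $T\subseteq[m]$, and let $\mathcal V\subseteq\mathbb R^T$ be a subspace of dimension at most $k$ whose nonzero vectors each have at least $\delta m$ nonzero coordinates. Draw $N\ge(ks_1/\delta)\ln(kp_1/\zeta)$ uniform positions from $[n]\times[m]$. With probability at least $1-\zeta$, those that fall in $[n]\times T$ determine every matrix with columns in $\mathcal F_1$ and rows in $\mathcal V$.*

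**Proof.** Call $J\subseteq T$ an *information set* if $|J|\le k$ and restriction to $J$ is injective on $\mathcal V$. An information set still exists after any set of fewer than $\delta m$ coordinates is deleted. A greedy choice therefore gives at least $\delta m/k$ disjoint information sets.

Let $\mathcal K$ be the space of matrices with columns in $\mathcal F_1$ and rows in $\mathcal V$ that vanish at the positions drawn so far. Let $\mathcal K_j\subseteq\mathcal F_1$ be the space of their $j$th columns. For each information set $J$,

$$\dim\mathcal K\le\sum_{j\in J}\dim\mathcal K_j\le\frac{s_1}n\sum_{j\in J}|\operatorname{supp}\mathcal K_j| .$$

Summing over the disjoint information sets shows that the support of $\mathcal K$ contains at least $nm\,\delta\dim(\mathcal K)/(ks_1)$ positions. Drawing any of these lowers $\dim\mathcal K$ by one. Initially $\dim\mathcal K\le kp_1$, so after $N$ draws

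$$\mathbb E\dim\mathcal K\le kp_1\left(1-\frac\delta{ks_1}\right)^N\le\zeta .$$

Markov's inequality completes the proof. ∎
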